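# Common Fixed Points of Finite Nonexpansive Semigroups Determine the Local Geometry of a Uniformly Convex Space

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a uniformly convex Banach space and let $Y$ be a Banach space of dimension at least two which is not finitely representable in $X$. We prove that some finite monoid acts nonexpansively on a polytope in $Y$ without a common fixed point, while each of its nonexpansive actions on a closed convex subset of $X$ has one. In $X$, the Mann iterates formed with the uniform mean and with parameters bounded away from $1$ converge strongly at a geometric rate. It follows that fixed point theorems for finite monoids characterize Hilbert spaces, distinguish any two of the spaces $L_p$, $1<p<\infty$, and determine a finite dimensional strictly convex space up to isometry. We also characterize strict convexity in this way.

2020 *Mathematics Subject Classification.* Primary 47H10, 47H20; Secondary 46B07, 47J26.

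*Key words and phrases.* Common fixed point, nonexpansive semigroup, Mann iteration, strong convergence, finite representability, uniform convexity.

**1. Introduction.** Suppose that a semigroup $S$ acts on a nonempty closed convex subset $C$ of a real Banach space by mappings $T(s)$ which are nonexpansive, that is, $\|T(s)x-T(s)y\|\le\|x-y\|$ for $x,y\in C$. For a mean $\mu$ on $S$, let $T_\mu x$ be the $\mu$-average of the orbit of $x$. Building on the method of Mann [13], Atsushiba and Takahashi [3] studied the process

$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n,\qquad 0\le\alpha_n\le a<1. \tag{1}$$

They worked in a Hilbert space with asymptotically left invariant means $\mu_n$. They obtained weak convergence to a common fixed point when there is one. When $C$ is compact, they obtained strong convergence to a common fixed point without assuming its existence [3, Theorem 4.1]. The weak convergence theorem was afterwards carried over to a large class of uniformly convex spaces [2].

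The existence theorems behind these results hardly depend on the norm. A left amenable semigroup has a common fixed point on every compact convex subset of every Banach space (Takahashi [17]). A left reversible one has a common fixed point on every bounded closed convex subset of every uniformly convex space (Lim [12]). When all spaces are admitted at once, fixed point properties are characterized by invariant means; see Lau [10], the survey [11], and the recent solution of Lau's conjecture by Wiśnicki [18]. One is led to ask whether the conclusion of [3, Theorem 4.1], for a given noncommutative semigroup, ever depends on the space being a Hilbert space.

We show that it does, and that finite semigroups already detect the whole local structure of a uniformly convex norm. Let $\mathfrak F(X)$ be the class of finite monoids which have a common fixed point whenever they act nonexpansively on a nonempty compact convex subset of $X$. For strictly convex $X$, these are exactly the finite monoids for which (1), with the uniform mean, always converges to a common fixed point on such sets. For uniformly convex $X$ and $\dim Y\ge2$, we prove that

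$$\mathfrak F(X)\subset\mathfrak F(Y)\quad\Longrightarrow\quad Y\text{ is finitely representable in }X. \tag{2}$$

The converse holds if $X$ is $\ell_2$, $L_p[0,1]$ or finite dimensional. In particular, the fixed point theorems for finite monoids that are valid in Hilbert spaces all remain valid in $Y$ only if $Y$ is itself a Hilbert space. The main result, Theorem 4.3, is stronger than (2): the separating monoid has common fixed points on all closed convex subsets of $X$, bounded or not, and (1) converges there at a geometric rate. These monoids have no left invariant mean.

The closest earlier work known to us concerns isometric actions of infinite groups on $L_p$-spaces, where fixed point properties may depend on $p$ [4]. Marrakchi and de la Salle [14] showed that this dependence is governed by a single critical exponent. For finite monoids the picture is different: for instance, $\mathfrak F(L_p)$ and $\mathfrak F(L_q)$ are incomparable when $2<p<q<\infty$.

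**2. Preliminaries.** All spaces are real and all convex sets are nonempty. A monoid is a semigroup with an identity $1$. A *representation* of a monoid $S$ on a convex set $C$ is a family $\mathcal S=\{T(s):s\in S\}$ of nonexpansive self-mappings of $C$ with $T(1)=I$ and $T(st)=T(s)T(t)$. We abbreviate $T(s)x$ to $sx$ and write $F(\mathcal S)$ for the set of common fixed points. If $S$ is finite, a mean on $S$ is a probability vector $\mu$, and we put

$$T_\mu x=\sum_{s\in S}\mu(s)\,sx,\qquad D(x)=\max_{s\in S}\|sx-x\|.$$

In a strictly convex space, $(x+y)/2$ is the only point within distance $\|x-y\|/2$ of both $x$ and $y$. Hence a nonexpansive mapping $T$ on a convex subset of such a space satisfies

$$\|Tx-Ty\|=\|x-y\|\quad\Longrightarrow\quad T\Big(\frac{x+y}2\Big)=\frac{Tx+Ty}2. \tag{3}$$

In particular, its fixed point set is convex.

A Banach space $Y$ is *finitely representable* in $X$ if, for every $\varepsilon>0$, each finite dimensional subspace of $Y$ is $(1+\varepsilon)$-isomorphic to a subspace of $X$. For ultraproducts we refer to [9]. We call a nonempty class $\mathcal X$ of Banach spaces a *strictly convex local class* if

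(i) every member of $\mathcal X$ is strictly convex;

(ii) ultraproducts of members of $\mathcal X$ belong to $\mathcal X$;

(iii) spaces isometric to closed subspaces of members of $\mathcal X$ belong to $\mathcal X$.

The main example is the class of spaces finitely representable in a given uniformly convex space.

By (i) and (ii), for each $\varepsilon>0$ there is $\eta(\varepsilon)\in(0,1)$ such that, in every member of $\mathcal X$,

$$\|x\|\le1,\quad\|y\|\le1,\quad\|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\Big\|\frac{x+y}2\Big\|\le1-\eta(\varepsilon). \tag{4}$$

Every Banach space embeds isometrically in an ultraproduct of its finite dimensional subspaces. So, if $Y\notin\mathcal X$ and $\dim Y\ge2$, then $Y$ has a finite dimensional subspace $E\notin\mathcal X$ with $\dim E\ge2$.

Finally, a nonexpansive function from a subset of a metric space into a closed interval has a nonexpansive extension to the whole space with values in that interval [15].

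**3. Fixed point theorems for finite monoids.** We first describe the monoids. Let $E$ be a normed space and let $h>0$. Let $\Gamma\subset E$ be a connected union of finitely many nondegenerate segments of length at most $h$, called *cells*, any two of which meet at most in a common endpoint. The endpoints of cells are called *nodes*.

Suppose that $\Gamma$ contains a distinguished segment $J$ made of cells of length exactly $h$. We identify $J$ isometrically with an interval $[0,R]$, so that its set of nodes is $G=\{0,h,2h,\dots,R\}$. We use two kinds of mappings.

- A *walk* is a mapping $\gamma:J\to\Gamma$ which sends each cell of $J$ affinely onto a cell or onto a node. Every walk is nonexpansive.
- An *admissible function* is a nonexpansive mapping $\varphi:\Gamma\to J$ which sends nodes into $G$ and is affine on each cell.

We call $\Gamma$ a *frame of mesh $h$* if some admissible function $\pi$ is the identity on $J$.

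There are only finitely many walks and admissible functions. For each admissible function fix a nonexpansive extension from the polytope $K=\operatorname{co}\Gamma$ into $J$, denoted by the same letter. Define a set of nonexpansive self-mappings of $K$ by

$$S(\Gamma)=\{I\}\cup\{\gamma\varphi:\ \gamma\text{ is a walk and }\varphi\text{ is admissible}\}.$$

If $\gamma,\gamma'$ are walks and $\varphi$ is admissible, then $\varphi\gamma'$ is a walk with values in $J$, and so $\gamma\varphi\gamma'$ is a walk. Therefore $S(\Gamma)$ is a finite monoid. Its elements map nodes to nodes, and it contains every admissible function, since the inclusion $J\to\Gamma$ is a walk.

For each node $p$, the monoid contains the constant mapping $c_p$ with value $p$. We write $k_t$ for $c_p$ when $p$ is the node $t\in G$. Since $k_0\ne k_h$, *the monoid $S(\Gamma)$ has no common fixed point in $K$.* For $s\in S(\Gamma)$ we have

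$$sc_p=c_{s(p)},\qquad c_ps=c_p.$$

Now consider any representation of $S(\Gamma)$ on a convex subset $C$ of a strictly convex space. For $x\in C$ and $t\in G$, put

$$\ell_x(t)=\|k_0x-k_tx\|,\qquad\delta(t)=\inf_{x\in C}\ell_x(t).$$

**Lemma 3.1.** *Let $x,y\in C$, let $t\in G$ and let $p,q$ be nodes.*

(i) *If a walk $\gamma$ has $\gamma(0)=p$ and $\gamma(t)=q$, then $\|c_px-c_qx\|\le\ell_x(t)$.*

(ii) *If an admissible function $\varphi$ has $\varphi(p)=0$ and $\varphi(q)=t$, then $\|c_px-c_qx\|\ge\ell_x(t)$.*

(iii) *The function $\ell_x$ is nondecreasing and subadditive on $G$.*

(iv) *$D(k_0x)\le M\ell_x(h)$, where $M$ is the number of cells.*

(v) *$\|k_0x-k_ty\|\ge\delta(t)$.*

**Proof.** For (i), apply $\gamma\pi$ to $k_0x$ and $k_tx$. For (ii), apply $\varphi$ to $c_px$ and $c_qx$. Assertion (iii) follows from (i), used with the walks $r\mapsto\min\{r,t'\}$ and $r\mapsto\min\{r+t',R\}$, where $t'\in G$.

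For $s\in S(\Gamma)$ we have $sk_0=c_p$ for some node $p$, which is joined to the node $0\in G$ by a chain of at most $M$ cells. Applying (i) with $t=h$ to each of these cells, we get (iv).

To prove (v), let $\sigma(r)=\max\{t-r,0\}$. Then $\sigma\pi k_0=k_t$ and $\sigma\pi k_t=k_0$, so that

$$\|k_tx-k_0y\|\le\|k_0x-k_ty\|.$$

Put $w=(k_0x+k_0y)/2$. Since $k_0k_t=k_0$ and $k_tk_0=k_t$, both $k_0$ and $k_t$ preserve the distance between $k_0x$ and $k_0y$. By (3), $k_0w=w$ and $k_tw=(k_tx+k_ty)/2$. Hence

$$\delta(t)\le\ell_w(t)=\tfrac12\|(k_0x-k_ty)+(k_0y-k_tx)\|\le\|k_0x-k_ty\|.\qquad\square$$

The next lemma says that a frame can record, with any prescribed accuracy, the distances between finitely many segments.

**Lemma 3.2.** *Let $P$ be a finite subset of a normed space $E$ with at least two points, and let $0<\varepsilon<1$. Then there is a frame $\Gamma$ in $E$ of mesh $h$, where $1/h$ and $R$ are integers and $R\ge\operatorname{diam}P+3$, such that the points of $P$ are nodes and the following hold.*

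(i) *For distinct $p,q\in P$, the segment $[p,q]$ is a union of $m$ cells, where $mh\le\|p-q\|+\varepsilon$.*

(ii) *Let $A$ and $B$ be segments, possibly degenerate, with endpoints in $P$. If $t\in G$ and $t+\varepsilon\le\operatorname{dist}(A,B)$, then some admissible function equals $0$ on $A$ and $t$ on $B$.*

**Proof.** Take a unit vector $e$, a functional $f$ with $\|f\|=f(e)=1$, and a point $p_0\in P$ at which $f$ attains its maximum over $P$. Fix an integer $R\ge\operatorname{diam}P+3$ and put

$$J=p_0+[0,R]e,\qquad\Gamma=J\cup\bigcup_{p,q\in P}[p,q].$$

The segment $J$ meets the other segments only at $p_0$. Let $W$ consist of $P$, the point $p_0+Re$, and all points at which two noncollinear segments of this union meet. The finite set $W$ cuts $\Gamma$ into closed segments, which we call *edges*. Two edges meet at most in a common endpoint, and $J$ is an edge. Let $N$ be the number of edges.

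Put $\kappa=1-\varepsilon/(2R)$ and $\rho=\varepsilon/(4|W|)$. By compactness there is $\beta>0$ with the following property: two points of $\Gamma$ at distance less than $\beta$ either lie on a common edge or both lie within $\rho/2$ of one point of $W$. Choose $h>0$ such that $1/h$ is an integer and

$$h\le\rho/2,\qquad Nh\le\varepsilon,\qquad4h\le(1-\kappa)\beta.$$

Starting from one end, divide each edge into cells of length $h$, with a shorter last cell if necessary. No short cell occurs in $J$. The function $\pi(x)=\max\{0,f(x-p_0)\}$ is the identity on $J$ and vanishes on the rest of $\Gamma$. So $\Gamma$ is a frame, and (i) follows from $Nh\le\varepsilon$.

Let $A,B,t$ be as in (ii). For $r\ge0$, let $\theta(r)$ be the Lebesgue measure of

$$[0,r]\setminus\bigcup_{w\in W}[\operatorname{dist}(w,A)-\rho,\ \operatorname{dist}(w,A)+\rho].$$

Then $\theta$ is nonexpansive, $\theta(0)=0$ and $\theta(r)\ge r-\varepsilon/2$. The function

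$$g(x)=\min\{t,\ \kappa\,\theta(\operatorname{dist}(x,A))\}$$

is $\kappa$-Lipschitz, and it is constant on the closed ball of radius $\rho$ about each point of $W$. It vanishes on $A$. It equals $t$ on $B$, because $t+\varepsilon/2\le R$ gives $\kappa(t+\varepsilon/2)\ge t$.

Define $\varphi(p)=h\lfloor g(p)/h\rfloor$ at each node $p$, and extend $\varphi$ affinely over the cells. Then $\varphi=0$ on $A$, $\varphi=t$ on $B$, and $|\varphi-g|\le2h$ on $\Gamma$. It remains to show that $\varphi$ is nonexpansive.

A cell that meets the ball of radius $\rho/2$ about $w\in W$ lies in the ball of radius $\rho$. So $\varphi$ is constant on the part of $\Gamma$ in the smaller ball, and in particular on each short cell. On a cell of length $h$ it changes by at most $h$. Thus $\varphi$ is nonexpansive on each edge. By the choice of $\beta$, this settles all pairs $x,y\in\Gamma$ with $\|x-y\|<\beta$. For the other pairs,

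$$|\varphi(x)-\varphi(y)|\le\kappa\|x-y\|+4h\le\|x-y\|.\qquad\square$$

We shall recover the linear structure of $E$ from one distance only, in the spirit of the theorems of Beckman and Quarles [6] and of Benz and Berens [7]. For a mapping $u$ on $E$, write $\Delta_eu(p)=u(p+e)-u(p)$.

**Lemma 3.3.** *Let $E$ be a normed space with $\dim E\ge2$, let $X$ be strictly convex, and let $Z\subset[0,\infty)$ be countable. Suppose that $u:E\to X$ satisfies $u(0)=0$ and the following conditions.*

(i) *$\|u(p)-u(q)\|\le1$ whenever $\|p-q\|\le1$.*

(ii) *$\|\Delta_eu(p)+\Delta_eu(p+v)\|\ge2$ whenever $p,e,v\in E$ and $f\in E^*$ satisfy $\|e\|=\|f\|=f(e)=1$, $f(v)=0$ and $\|v\|\notin Z$.*

*Then $u$ is a linear isometry.*

**Proof.** Fix $e$ and $f$ as in (ii). By (i), (ii) and strict convexity, the function $\Delta_eu$ takes values of norm one, and every $v\in\ker f$ with $\|v\|\notin Z$ is a period of it. Each nonzero vector of $\ker f$ is a difference of two such vectors. So all vectors of $\ker f$ are periods of $\Delta_eu$.

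Let $e'$ be a unit vector with $|f(e')|<1$, and choose $f'$ with $\|f'\|=f'(e')=1$. Then $f'$ is not a multiple of $f$, so $\ker f+\ker f'=E$. The function

$$\Delta_{e'}\Delta_eu=\Delta_e\Delta_{e'}u$$

has all vectors of $\ker f$ and of $\ker f'$ as periods. Hence it is a constant $w$. Since $\Delta_eu(p+ne')=\Delta_eu(p)+nw$ is bounded in $n$, we have $w=0$. Thus $e'$ is also a period of $\Delta_eu$.

The unit sphere of $E$ is connected, so $f(e')$ can be any number in $(-1,1)$. These vectors $e'$, together with $\ker f$, generate the additive group $E$. Therefore $\Delta_eu$ is constant, and $\|u(e)\|=1$.

The vectors $y$ for which $\Delta_yu$ is constant form a group containing the unit sphere. As $\dim E\ge2$, every vector of norm at most $2$ is a sum of two unit vectors, so this group is $E$. Hence $u$ is additive. It is bounded on the unit ball by (i), so it is linear, and it maps unit vectors to unit vectors. $\square$

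We can now prove the central step.

**Theorem 3.4.** *Let $\mathcal X$ be a strictly convex local class, and let $E\notin\mathcal X$ be a finite dimensional normed space with $\dim E\ge2$. Then there is a frame $\Gamma$ in $E$ such that $\inf_{x\in C}D(x)=0$ for every representation of $S(\Gamma)$ on a closed convex subset $C$ of a member of $\mathcal X$.*

**Proof.** Suppose that there is no such frame. We shall embed $E$ isometrically in a member of $\mathcal X$.

Consider the pairs $i=(Q,n)$, where $n\ge1$ and $Q$ is a finite subset of $E$ containing the origin and at least one other point. Direct them by inclusion and by the order of the integers, and take an ultrafilter $\mathcal U$ containing all tails.

*Step 1. Estimates for a fixed pair $i=(Q,n)$.* Put

$$\varepsilon=\frac1{2n},\qquad P=\bigcup_{j=0}^{n-1}\big(1+(2j+1)\varepsilon\big)Q,$$

and let $\Gamma$ be given by Lemma 3.2. By assumption, $S(\Gamma)$ has a representation with $\inf D>0$ on a closed convex subset $C$ of some $X_i\in\mathcal X$. Lemma 3.1 (iii) and (iv) give $\delta(1)>0$. After a dilation of $C$ we may suppose that $\delta(1)=1$. Then $\delta(2)\le2$.

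Extend $\ell_x$ and $\delta$ to real $t\ge0$ by evaluating them at the largest point of $G$ not exceeding $t$, and let them vanish for $t<0$. They remain nondecreasing, and

$$\ell_x(t)\le\lceil t\rceil\,\ell_x(1)\qquad(t>0). \tag{5}$$

The function $\delta$ increases by at most $1$ over $[1,2]$. So one of the $n$ numbers $r=1+(2j+1)\varepsilon$ satisfies $\delta(r+\varepsilon)\le\delta(r-\varepsilon)+1/n$. Fix such an $r$, put $d=\delta(r-\varepsilon)\in[1,2]$, and choose $x\in C$ with

$$\ell_x(r+\varepsilon)\le d+\frac2n. \tag{6}$$

In particular, $\ell_x(1)\le4$. By Lemma 3.1 (i), (ii) and Lemma 3.2,

$$\ell_x(\|p-q\|-\varepsilon)\le\|c_px-c_qx\|\le\ell_x(\|p-q\|+\varepsilon)\qquad(p,q\in P). \tag{7}$$

Next we attach a point $z_A\in C$ to each segment $A=[p,p']$ with distinct endpoints in $P$. Let $t$ be the largest point of $G$ not exceeding $\|p-p'\|+\varepsilon$. By Lemma 3.2 (i), there is a walk $\gamma_A$ with range $A$ such that $\gamma_A(0)=p$ and $\gamma_A(t)=p'$. Put

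$$m_A=\frac{k_0x+k_tx}2,\qquad z_A=(\gamma_A\pi)m_A.$$

Since $\gamma_A\pi$ acts nonexpansively,

$$\|z_A-c_px\|,\ \|z_A-c_{p'}x\|\le\tfrac12\ell_x(\|p-p'\|+\varepsilon). \tag{8}$$

Suppose that $A$ and $B$ are two such segments with $\operatorname{dist}(A,B)\ge r$. Let $\tau$ be the largest point of $G$ not exceeding $r-\varepsilon$. Lemma 3.2 (ii) gives an admissible $\varphi$ equal to $0$ on $A$ and to $\tau$ on $B$. In the monoid $S(\Gamma)$ we then have $\varphi\gamma_A\pi=k_0$ and $\varphi\gamma_B\pi=k_\tau$. By Lemma 3.1 (v),

$$\|z_A-z_B\|\ge\|\varphi z_A-\varphi z_B\|=\|k_0m_A-k_\tau m_B\|\ge\delta(\tau)=d. \tag{9}$$

*Step 2. Passage to the limit.* Write $\varepsilon_i,r_i,d_i,x_i$ for the objects just chosen, and $\ell_i$ for the function $\ell_{x_i}$. Let $y_i=c_ox_i$, where $o$ is the origin of $E$. Put

$$u_i(p)=c_{r_ip}\,x_i-y_i\quad(p\in Q),\qquad u_i(p)=0\quad(p\in E\setminus Q).$$

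By (5) and (7), the family $(u_i(p))_i$ is bounded for each $p$. So it defines a point $u(p)$ of the ultraproduct $X=(X_i)_{\mathcal U}$. This space belongs to $\mathcal X$ and is therefore strictly convex. Put

$$d_*=\lim_{\mathcal U}d_i\in[1,2],\qquad L(t)=\lim_{\mathcal U}\ell_i(r_it)\quad(t>0).$$

The function $L$ is finite and nondecreasing. Let $Z$ be the countable set consisting of $0$ and the discontinuities of $L$. Since $r_i\ge1$ and $\varepsilon_i\to0$, monotonicity gives

$$\lim_{\mathcal U}\ell_i(r_it\pm\varepsilon_i)=L(t)\qquad(t>0,\ t\notin Z). \tag{10}$$

We verify the hypotheses of Lemma 3.3 for $u/d_*$. Clearly $u(o)=0$. If $\|p-q\|\le1$, then (6) and (7) give $\|u(p)-u(q)\|\le d_*$. This is condition (i).

Let $p,e,v,f$ be as in condition (ii), and put $t=\|v\|\notin Z$. For all sufficiently large $i$, the segments

$$A_i=r_i[p,\,p+v],\qquad B_i=r_i[p+e,\,p+e+v]$$

have endpoints in the set $P$ of Step 1. Applying $f$, we see that $\operatorname{dist}(A_i,B_i)\ge r_i$. Let $z$ and $z'$ be the points of $X$ given by the families $(z_{A_i}-y_i)$ and $(z_{B_i}-y_i)$, which are bounded by (8).

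By (7) and (10), $\|u(p)-u(p+v)\|=L(t)$. By (8) and (10), the point $z$ lies within $L(t)/2$ of both $u(p)$ and $u(p+v)$. The same argument applies to $z'$. Since $X$ is strictly convex,

$$z=\frac{u(p)+u(p+v)}2,\qquad z'=\frac{u(p+e)+u(p+e+v)}2.$$

It now follows from (9) that

$$\|\Delta_eu(p)+\Delta_eu(p+v)\|=2\|z'-z\|\ge2d_*.$$

By Lemma 3.3, $u/d_*$ is a linear isometry of $E$ into $X$. Hence $E\in\mathcal X$, contrary to our hypothesis. $\square$

If the unit sphere contains a segment, a single triangle separates the space from all strictly convex spaces at once.

**Theorem 3.5.** *Let $Y$ be a Banach space which is not strictly convex. Then some finite monoid has a representation on a triangle in $Y$ without a common fixed point, while each of its representations on a weakly compact convex subset of a strictly convex Banach space has a common fixed point.*

**Proof.** Let $q$ be the midpoint of a nondegenerate segment on the unit sphere of $Y$, and let $v$ be a unit vector parallel to this segment. The convex function $t\mapsto\|v-tq\|$ equals $1$ at $t=0$. After replacing $v$ by $-v$ if necessary, we may suppose that it is at least $1$ for all $t\ge0$. Choose $h>0$, with $1/h$ an integer, so small that $p=q-hv$ lies on the segment.

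Let $\Gamma$ be the boundary of the triangle with vertices $0,p,q$, divided into cells of length $h$, and let $J=[0,p]$. The function $\pi(y)=\|y\|$ is admissible and is the identity on $J$, so $\Gamma$ is a frame with $R=1$. For $0\le t\le1$ we have

$$\|(1-t)q-p\|=\|hv-tq\|\ge h.$$

Hence $\psi(y)=\min\{h,\|y-p\|\}$ is admissible too. Let $\gamma$ be the walk that goes from $p$ to $q$ in the first step and then stays at $q$. The element $\iota=\gamma\psi$ of $S(\Gamma)$ satisfies

$$\iota c_p=c_p,\qquad\iota c_q=c_q,\qquad\pi\iota=k_1.$$

Consider a representation of $S(\Gamma)$ on a weakly compact convex subset $C$ of a strictly convex space. The set $k_0C$ is the fixed point set of $k_0$, so it is convex and weakly compact. On this set $k_1$ is an isometry, and hence affine by (3). So $\ell_x(1)=\|x-k_1x\|$ is a continuous convex function of $x\in k_0C$. Since $\ell_y=\ell_{k_0y}$ for $y\in C$, there is $x\in k_0C$ with $\ell_x(1)=\delta(1)$.

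By Lemma 3.1 (i), the points $c_px$ and $c_qx$ lie within $\delta(1)$ of $x$. Their midpoint $m$ is fixed by $\iota$, so $\pi m=k_1m$. Using Lemma 3.1 (v), we obtain

$$\|m-x\|\ge\|\pi m-\pi x\|=\|k_1m-k_0x\|\ge\delta(1).$$

Strict convexity now gives $c_px=c_qx$. Lemma 3.1 (ii), applied to $\psi$, yields $\ell_x(h)=0$. By Lemma 3.1 (iv), $x$ is a common fixed point. $\square$

**4. Strong convergence theorems.** We begin with a standard observation, which identifies $\mathfrak F(X)$ in terms of the process (1) when $X$ is strictly convex.

**Lemma 4.1.** *Let a finite monoid $S$ be represented on a compact convex subset of a strictly convex space, with $F(\mathcal S)\ne\emptyset$. If each $\mu_n$ is the uniform mean $\mu$, then the sequence (1) converges strongly to a point of $F(\mathcal S)$.*

**Proof.** Let $w\in F(\mathcal S)$. Then $\|x_n-w\|$ decreases to some limit $\rho$. Take a subsequence along which $x_n\to y$ and $\alpha_n\to\alpha\le a$. The point $\alpha y+(1-\alpha)T_\mu y$ is at distance $\rho$ from $w$. It is a convex combination, with positive weights, of the points $sy$, all of which lie within $\rho$ of $w$. By strict convexity these points coincide, so $y\in F(\mathcal S)$. Then $\|x_n-y\|$ is nonincreasing, and hence tends to $0$. $\square$

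The proof of the next lemma uses a rescaling argument familiar from the theory of Kazhdan groups; see Shalom [16] and Gromov [8].

**Lemma 4.2.** *Let $\mathcal X$ be a strictly convex local class. Let $S$ be a finite monoid such that $\inf D=0$ for every representation of $S$ on a closed convex subset of a member of $\mathcal X$. Then there is $\Lambda\ge1$ such that every such representation has a common fixed point and satisfies*

$$\operatorname{dist}(x,F(\mathcal S))\le\Lambda D(x)\qquad(x\in C). \tag{11}$$

**Proof.** We claim that there is an integer $n\ge1$ such that, for every such representation and every $x\in C$, some $y\in C$ satisfies

$$\|y-x\|\le nD(x),\qquad D(y)\le\tfrac12D(x).$$

Suppose not. After translations and dilations, we obtain representations on closed convex sets $C_n\subset X_n\in\mathcal X$ such that $0\in C_n$, $D(0)=1$, and $D(y)>1/2$ for all $y\in C_n$ with $\|y\|\le n$.

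In an ultraproduct of the $X_n$ over a free ultrafilter, consider the classes of bounded sequences $(y_n)$ with $y_n\in C_n$. They form a convex set on which $S$ acts coordinatewise, because $\|sy_n\|\le\|y_n\|+1$. This representation extends to the closure of the set. Since $S$ is finite, $D\ge1/2$ there, which contradicts the hypothesis.

Applying the claim repeatedly, we obtain points $y_0=x,y_1,y_2,\dots$ with

$$D(y_j)\le2^{-j}D(x),\qquad\|y_{j+1}-y_j\|\le n2^{-j}D(x).$$

They converge to a common fixed point, and (11) holds with $\Lambda=2n$. $\square$

The following is our main theorem. The step from (11) to a geometric rate is the usual one for Fejér monotone sequences; compare [5].

**Theorem 4.3.** *Let $\mathcal X$ be a strictly convex local class, and let $Y\notin\mathcal X$ be a Banach space with $\dim Y\ge2$. Then there is a finite monoid $S$ with the following properties.*

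(i) *$S$ has a representation on a polytope in $Y$ without a common fixed point.*

(ii) *Every representation of $S$ on a closed convex subset $C$ of a member of $\mathcal X$ has a common fixed point.*

(iii) *For each $a\in(0,1)$ and $\omega\in(0,1/|S|]$ there is $\lambda\in(0,1)$, independent of the representation in* (ii)*, with the following property. If $\mu_n(s)\ge\omega$ for all $n$ and $s$, then the sequence (1) converges strongly to some $z\in F(\mathcal S)$, and*

$$\|x_n-z\|\le2\lambda^{n-1}\operatorname{dist}(x_1,F(\mathcal S))\qquad(n\ge1).$$

**Proof.** Choose a finite dimensional subspace $E$ of $Y$ with $E\notin\mathcal X$ and $\dim E\ge2$. Let $S=S(\Gamma)$ be given by Theorem 3.4. Its action on $\operatorname{co}\Gamma$ gives (i), and Lemma 4.2 gives (ii) together with (11).

Put $\eta=\eta(1/\Lambda)$ as in (4), and let $\lambda=1-2(1-a)\omega\eta$. Let $w_n$ be the point of the closed convex set $F(\mathcal S)$ nearest to $x_n$, and put $\rho_n=\|x_n-w_n\|$. All points $sx_n$ lie within $\rho_n$ of $w_n$.

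Suppose that $\rho_n>0$. By (11), some $s\ne1$ satisfies $\|sx_n-x_n\|\ge\rho_n/\Lambda$. So (4) yields

$$\Big\|\frac{x_n+sx_n}2-w_n\Big\|\le(1-\eta)\rho_n.$$

The point $x_{n+1}$ is a convex combination of the points $tx_n$, $t\in S$, in which $t=1$ and $t=s$ each have weight at least $(1-a)\omega$. Therefore

$$\rho_{n+1}\le\|x_{n+1}-w_n\|\le\lambda\rho_n.$$

This also holds when $\rho_n=0$. For $m\ge n$ we have $\|x_m-w_n\|\le\rho_n$, and so $\|x_m-x_n\|\le2\rho_n\le2\lambda^{n-1}\rho_1$. Thus $\{x_n\}$ converges, its limit lies in $F(\mathcal S)$, and the stated estimate holds. $\square$

Theorem 4.3 shows that every strictly convex local class is defined by fixed point theorems for finite monoids.

**Corollary 4.4.** *Let $\mathcal X$ be a strictly convex local class and let $Y$ be a Banach space with $\dim Y\ge2$. Then $Y\in\mathcal X$ if and only if*

$$\bigcap_{X\in\mathcal X}\mathfrak F(X)\subset\mathfrak F(Y).$$

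*In particular, if $X$ is uniformly convex and $\mathfrak F(X)\subset\mathfrak F(Y)$, then $Y$ is finitely representable in $X$.*

**Proof.** The inclusion is trivial for $Y\in\mathcal X$, and it fails for $Y\notin\mathcal X$ by Theorem 4.3. For the last assertion, apply that theorem to the class of spaces finitely representable in $X$. $\square$

In the next three corollaries we use the fact that a compact set spans a separable subspace. Thus $\mathfrak F(X)\subset\mathfrak F(Y)$ whenever every separable subspace of $Y$ embeds isometrically in $X$.

**Corollary 4.5.** *A Banach space $Y$ is a Hilbert space if and only if $\mathfrak F(\ell_2)\subset\mathfrak F(Y)$.*

**Proof.** Separable Hilbert spaces embed isometrically in $\ell_2$. Conversely, suppose that the inclusion holds; we may assume that $\dim Y\ge2$. By Corollary 4.4, $Y$ is finitely representable in $\ell_2$, and so it satisfies the parallelogram law. $\square$

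**Corollary 4.6.** *Write $L_p=L_p[0,1]$, and let $1<p,q<\infty$. A separable Banach space $Y$ satisfies $\mathfrak F(L_p)\subset\mathfrak F(Y)$ if and only if it embeds isometrically in $L_p$. Consequently, $\mathfrak F(L_p)\subset\mathfrak F(L_q)$ if and only if $q=p$, or $q=2$, or $p<q<2$. The classes $\mathfrak F(L_p)$ are pairwise distinct.*

**Proof.** We use two classical results [1, Sections 6.4 and 11.1]. A separable space finitely representable in $L_p$ embeds isometrically in $L_p$. The space $L_q$ embeds isometrically in $L_p$ exactly in the three cases listed. The assertions now follow from Corollary 4.4, the case $\dim Y\le1$ being trivial. $\square$

**Corollary 4.7.** *Let $X$ and $Y$ be nonzero finite dimensional normed spaces, with $X$ strictly convex. Then $\mathfrak F(X)\subset\mathfrak F(Y)$ if and only if $Y$ embeds isometrically in $X$. In particular, two nonzero finite dimensional strictly convex spaces have the same class $\mathfrak F$ if and only if they are isometric, and for Euclidean spaces*

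$$\mathfrak F(\mathbb R)\supsetneq\mathfrak F(\mathbb R^2)\supsetneq\mathfrak F(\mathbb R^3)\supsetneq\cdots.$$

**Proof.** By compactness, $X$ is uniformly convex, and every space finitely representable in $X$ embeds isometrically in $X$. The case $\dim Y=1$ is trivial, and otherwise Corollary 4.4 applies. $\square$

Theorem 3.5 gives the corresponding statement for strict convexity itself.

**Corollary 4.8.** *A Banach space $Y$ is strictly convex if and only if $\mathfrak F(Y)$ contains every finite monoid that belongs to $\mathfrak F(X)$ for all strictly convex Banach spaces $X$.*

**Remark 4.9.** The convexity hypothesis in (2) cannot simply be omitted. A finite monoid $S$ acts nonexpansively, by left translation, on the simplex of means in $\ell_1(S)$, and a common fixed point is a left invariant mean. Together with Takahashi's theorem [17], this shows that $\mathfrak F(\ell_1)$ is the class of left amenable finite monoids and is contained in $\mathfrak F(Y)$ for every $Y$. Yet $c_0$ is not finitely representable in $\ell_1$.

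We have not proved the converse of (2) for an arbitrary uniformly convex $X$; Corollary 4.4 gives it for the whole class of spaces finitely representable in $X$. Also, because Theorem 3.4 and Lemma 4.2 use ultraproducts, our proof gives no explicit bound for the order of $S$ or for $\lambda$ in Theorem 4.3.
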